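# Which Security Properties Are Nested Causal Statements?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soloviev and Halpern proposed expressing security properties as nested causal statements, which say what causes a causal relationship to hold. We determine the reach of this proposal for non-circular statements, in which a cause shares no variable with its effect. With $n$ binary variables, these statements express everything that the full language of counterfactuals does, and nesting depth $\Theta(\log n)$ is necessary and sufficient. When the inputs of a program have arbitrary finite ranges, we characterise the expressible properties: a termination-insensitive hypersafety property that treats input values symmetrically is expressible if and only if it is given by forbidding hierarchical patterns of runs. Robust declassification, the motivating example for nested causality, is not expressible at any depth. If inputs are split into $w$ bits, it becomes expressible, at depth two for terminating programs and at depth $\Theta(\log w)$ in general.

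## 1 Introduction

A login program compares an attacker's guess with a secret password and announces whether they match. The announcement is meant to depend on the secret. However, the attacker gets to choose *which* fact about the secret is announced, and this violates *robust declassification* (Zdancewic and Myers 2001; Myers, Sabelfeld, and Zdancewic 2004). Now consider a program that announces whether the password is 0, and lets the attacker choose only whether the answer is negated. This program is robust, since every attacker learns the same thing.

Soloviev and Halpern (2021) proposed explaining such distinctions by nesting the Halpern-Pearl (HP) definition of causality. On their account, robustness fails when an untrusted input causes a secret to be a cause of a public output. They singled out the *non-circular* statements as the natural ones, and gave a pair of models that such statements separate only with nesting. They also showed that circular statements can separate models without any nesting. Their broader aim was to characterise security properties causally. It remained open what non-circular nested statements can express, and which security properties are among those things.

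We first show that, with binary variables, they can express everything. Actual causation is defined in terms of counterfactuals, and Theorem 3.1 gives a converse: every counterfactual can be defined in terms of non-circular actual causation. Logarithmically many levels of nesting suffice.

With larger ranges the answer changes. A causal statement says that some other value of the cause would have made a difference, but the effect cannot mention which value that was. Theorem 4.3 identifies the hypersafety properties (Clarkson and Schneider 2010) that survive this restriction. Their forbidden sets of runs must satisfy, relative to one base input, the *hierarchical* condition familiar from probabilistic databases (Dalvi and Suciu 2007). Every pattern of at most three runs satisfies it. Robust declassification involves four runs (Cecchetti, Myers, and Arden 2017), and does not. Indeed, any non-circular statement that accepts all robust programs also accepts the login program. In Section 5 we prove this, and find the depth needed to recover robustness when inputs are modelled bit by bit.

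Later work has captured robust declassification using epistemic modalities (Soloviev, Balliu, and Guanciale 2023) and real–ideal emulation (Kanniwadi and Myers 2026). Halpern and Pass (2025) extend the HP definition to richer causes and effects, including nested counterfactuals. These papers develop other formalisms, whereas our subject is the expressive power of the causal language itself. Our main technical debt is to Rossman. The necessity half of Theorem 4.3 uses his finite homomorphism preservation theorem (Rossman 2008). It also adapts his method of applying the construction of Cai, Fürer, and Immerman (1992) to minimal cores (Rossman 2025).

## 2 Review of nested causality

A *causal model* $M$ has finitely many exogenous and endogenous variables, each with a finite range. Each endogenous variable has an equation giving its value in terms of the other variables. We assume that the dependence relation is acyclic, so a *context* $\vec u$, which sets the exogenous variables, determines all values.

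The intervention $\vec X\leftarrow\vec x$ replaces the equations of $\vec X$ by constants. The language $\mathrm{LI}$ is built from atoms $X=x$, for endogenous $X$, using Boolean connectives and the operators $[\vec X\leftarrow\vec x]$. We write $M\models\varphi$ if $(M,\vec u)\models\varphi$ for all $\vec u$. To *freeze* a variable is to intervene and set it to its current value. A variable is *constant* if its equation is.

We use the modified HP definition (Halpern 2015), applied to arbitrary effects as in Soloviev and Halpern (2021).

**Definition 2.1.** $(M,\vec u)\models(\vec X=\vec x)\rightsquigarrow\varphi$ if the following hold.

- **AC1.** Both $\vec X=\vec x$ and $\varphi$ are true in $(M,\vec u)$.
- **AC2.** Setting $\vec X$ to some $\vec x'$, while freezing some set of other endogenous variables, makes $\varphi$ false.
- **AC3.** No strict subset of $\vec X$ satisfies AC2.

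The language $\mathrm{LC}^{\mathrm{nc}}_\infty$ is built from atoms using Boolean connectives and $\rightsquigarrow$, subject to *non-circularity*: no variable of a cause occurs anywhere in its effect. The fragment in which $\rightsquigarrow$ is nested at most $d$ deep is $\mathrm{LC}^{\mathrm{nc}}_d$. □

Following Soloviev and Halpern, we allow $\vec X$ to be empty, and write $\vec X\rightsquigarrow\varphi$ for $\bigvee_{\vec x}\,((\vec X=\vec x)\rightsquigarrow\varphi)$.

An *$\vec X$-move* sets a subset of $\vec X$ to arbitrary values and freezes a set of other endogenous variables. Either set may be empty. When no variable of $\vec X$ occurs in $\varphi$, define
$$\Diamond_{\vec X}\varphi\;:=\;\varphi\vee\bigvee_{\vec Y\subseteq\vec X}(\vec Y\rightsquigarrow\neg\varphi).$$

**Lemma 2.2.** *The formula $\Diamond_{\vec X}\varphi$ holds iff $\varphi$ holds after some $\vec X$-move. Moreover, $(\vec X=\vec x)\rightsquigarrow\varphi$ is equivalent to*
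$$\vec X=\vec x\;\wedge\;\varphi\;\wedge\;\Diamond_{\vec X}\neg\varphi\;\wedge\bigwedge_{\vec Y\subsetneq\vec X}\neg\Diamond_{\vec Y}\neg\varphi .$$

*Proof.* Each disjunct of $\Diamond_{\vec X}\varphi$ supplies a move. Conversely, suppose that $\varphi$ is false and that some $\vec X$-move makes it true. Choose such a move that sets a minimal subset $\vec Y$. Then $\vec Y\rightsquigarrow\neg\varphi$ holds.

In the displayed formula, the first two conjuncts are AC1 and the last is AC3. Given AC3, the third is equivalent to AC2. □

We may therefore treat $\Diamond$ as the primitive operator, with no change in depth. Two facts follow by induction on formulae. A constant variable that does not occur in $\varphi$ can be substituted away without affecting $\varphi$. If all variables occurring in $\varphi$ are constant, then the truth of $\varphi$ depends only on their values.

**Remark 2.3.** Freezing has a side effect on nested statements. Freezing $P$ falsifies "$S$ is a cause of the value of $P$", so the empty set satisfies AC2 for this effect, and no nonempty set is a cause of it. The intended readings of Soloviev and Halpern's examples need a repair, such as forbidding the freezing of variables that occur in the effect.

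We work with the definition as written. Lemma 3.2 and the results about programs in Sections 4 and 5 also hold under this repair: one simply omits the cases in which the output is frozen. □

## 3 Counterfactuals from nested causes

Every causal formula can be unfolded into $\mathrm{LI}$. For binary variables, we can also translate in the other direction.

**Theorem 3.1.** *Fix a signature with $n$ endogenous variables, all binary, and let $d=\lceil\log_2n\rceil+2$. Every formula of $\mathrm{LI}$ is equivalent, in all acyclic models and contexts, to a formula of $\mathrm{LC}^{\mathrm{nc}}_d$.*

We start with a single equation. Let $\vec Z$ consist of $N$ binary variables, and let $Y$ be a variable with any finite range. For a function $f$ from $\{0,1\}^N$ to that range, let $K_f$ be the model with equations $\vec Z=\vec 0$ and $Y=f(\vec Z)$.

**Lemma 3.2.** *For $N\ge1$ and each $f$, there is a non-circular formula $\chi_f$ of depth at most $\lceil\log_2N\rceil+1$ such that $K_g\models\chi_f$ iff $g=f$. For $N=0$, an atom suffices.*

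*Proof.* We use induction on $N$. There are finitely many functions, so it suffices to separate any two distinct ones $f,g$. If they differ at $\vec0$, an atom does so. Otherwise, let $c=f(\vec0)=g(\vec0)$.

Choose a coordinatewise minimal input on which they differ, and substitute away the variables that are 0 in it. We may now assume that $f$ and $g$ differ only at $\vec1$. By symmetry, assume that $f(\vec1)\ne c$. If just one variable $Z$ remains, then $\Diamond_Z(Y=f(1))$ holds in $K_f$ and fails in $K_g$.

Otherwise, split the variables into nonempty sets $\vec Z_1,\vec Z_2$ of size at most $\lceil N/2\rceil$, and regard $f$ and $g$ as functions of two arguments. We have
$$K_f\models\Diamond_{\vec Z_1}\chi_{f(\vec1,\cdot)}\qquad\text{and}\qquad K_g\models\Diamond_{\vec Z_2}\chi_{g(\cdot,\vec1)}.$$
Both formulae have depth at most $\lceil\log_2\lceil N/2\rceil\rceil+2=\lceil\log_2N\rceil+1$. Suppose that neither separates the models.

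A $\vec Z_1$-move in $K_g$ turns the equation of $Y$ into the constant $c$ or into some $g(a,\cdot)$. Since $f(\vec1,\vec1)\ne c$, we obtain $f(\vec1,\cdot)=g(a,\cdot)$ for some $a$, and necessarily $a\ne\vec1$. In particular, $g(a,\vec1)\neq c$. The same reasoning therefore gives $g(\cdot,\vec1)=f(\cdot,b)$ for some $b\ne\vec1$. Now
$$f(\vec1,\vec1)=g(a,\vec1)=f(a,b)=g(a,b)=f(\vec1,b)=g(\vec1,\vec1),$$
a contradiction. □

The last step plays two repetitions against each other, in the spirit of the periodicity lemma of Fine and Wilf (1965). To handle whole models, we use freezing to isolate one equation. The difficulty is that a formula cannot dictate which move is made, and cannot inspect the cause afterwards.

*Proof of Theorem 3.1.* Substituting the context into a model gives an acyclic system of Boolean equations, which determines the truth of all formulae. There are finitely many such systems. It therefore suffices to show that two systems $K,K'$ that agree on $\mathrm{LC}^{\mathrm{nc}}_d$ are equal, for then every set of systems is definable at depth $d$.

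We use induction on $n$. The systems agree on atoms, which settles $n=1$. Rename values so that all actual values are 0.

For a set $R$ of variables and $V\in R$, let
$$\mathrm{zero}_R(V):=\neg\Diamond_{R\setminus\{V\}}(V=1).$$
This formula always implies $V=0$. If the variables outside $R$ are constant and have been substituted away, it holds iff the equation of $V$ is identically 0.

By acyclicity, some variable $X$ is constant in $K$. Taking $R$ to be the set of all variables shows that $X$ is also constant in $K'$. By the induction hypothesis, applied to formulae that omit $X$, the two systems become equal when $X=0$ is substituted.

Suppose that they have different equations for $Y$. Let $Q$ be the set of variables other than $X$ and $Y$. Write $f_0,f_1$ for the equation of $Y$ in $K$ with $X$ set to $0,1$, and define $g_0,g_1$ likewise for $K'$. Then $f_0=g_0$ and $f_1\neq g_1$. For a Boolean function $h$ of $Q$, consider
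$$\Diamond_X\Big(\chi_h\wedge\bigwedge_{V\in Q}\mathrm{zero}_{Q\cup\{Y\}}(V)\Big).$$
This has depth at most $d$. After any $X$-move, $X$ is constant, so the inner formula says that the remaining system is $K_h$. By setting $X$ and freezing $Q$, and possibly $Y$, we can achieve this in $K$ for $h=f_0$, $h=f_1$ and $h=0$. No other $h$ is possible. Hence
$$\{f_0,f_1,0\}=\{f_0,g_1,0\}.$$
Since $f_1\ne g_1$, both belong to $\{f_0,0\}$. Exchanging $K$ and $K'$ if necessary, we have $f_0\neq0$ and
$$Y=f_0\wedge\neg X\ \text{ in }K,\qquad Y=f_0\ \text{ in }K'.$$

Let $Z\subseteq Q$ be minimal such that $f_0$ is 1 when exactly the variables in $Z$ are 1. The set $Z$ is nonempty, because the actual value of $Y$ is 0. By minimality, $Y$ depends in $K'$ on every member of $Z$. Let $T$ be the first member of $Z$ in a topological order of $K'$. The equation of $T$ in $K'$ then depends on no variable in $Z\cup\{Y\}$.

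Let $R$ contain all variables except $T$, and let $\zeta$ say that all variables outside $Z\cup\{Y\}$ are 0. Consider the non-circular formula
$$\Diamond_T\Big(\bigwedge_{V\in R\setminus\{Y\}}\mathrm{zero}_R(V)\;\wedge\;\Diamond_{Z\setminus\{T\}}\big(\zeta\wedge Y=1\wedge\Diamond_X(Y=0)\big)\Big),$$
whose depth is $3\le d$. It holds in $K$: first set $T$ to 1 while freezing $R\setminus\{Y\}$, then set the rest of $Z$ to 1, and finally set $X$ to 1.

Suppose that it holds in $K'$, with the three moves leading to $K_1,K_2,K_3$. The last move changes $Y$, so none of the moves freezes $Y$. All variables outside $Z\cup\{Y\}$ are 0 in both $K_1$ and $K_2$. If the first move did not set $T$ to 1, then $T$ would thus be 0 in both systems, whether frozen or not. Minimality of $Z$ would then give $Y=0$ in $K_2$, which is false.

So $T$ is the constant 1 in $K_1$, and we can substitute it away. The $\mathrm{zero}$ conjuncts now show that all variables except $Y$ are constant in $K_1$, and hence in $K_2$. The last move therefore changes no variable of $Q$. Since $Y=f_0$, it cannot change $Y$, a contradiction. □

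We will see that the logarithmic depth is necessary (Remark 5.3), as is the restriction to binary variables (Remark 4.7).

## 4 Hypersafety properties as causal statements

Fix a number $n$ of inputs and a finite set $O$ of outputs. A *program* is a function
$$f:D_1\times\dots\times D_n\to O\cup\{\bot\},$$
where the ranges $D_i$ are finite and nonempty, and $\bot$ denotes divergence. Its causal model $M_f$ has equations $X_i=U_i$ and $P=f(X_1,\dots,X_n)$, with each $U_i$ exogenous. Contexts are thus inputs. Setting an input variable amounts to changing the context, and freezing one has no effect.

A *run* of $f$ is a pair $(x,f(x))$ with $f(x)\ne\bot$. A *pattern* is the set of runs of some program. We regard values of different input variables as distinct. A *homomorphism* $C\to E$ of patterns maps the values of each $X_i$ in $C$ to values of $X_i$ in $E$, so that runs go to runs with the same output. In this notation, we identify a program with its pattern.

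**Definition 4.1.** A *hypersafety property* is a class $\Pi$ of patterns closed under subsets and isomorphisms. A program *satisfies* $\Pi$ if its pattern is in $\Pi$. A pattern outside $\Pi$ is a *violation*.

The property is *causal* if, for each choice of ranges, there is a formula $\varphi\in\mathrm{LC}^{\mathrm{nc}}_\infty$ such that a program $f$ with those ranges satisfies $\Pi$ iff $M_f\models\varphi$. □

This specialises Clarkson and Schneider's notion to properties that ignore diverging runs and treat input values symmetrically. We put no bound on the size of a violation, and $\varphi$ may depend arbitrarily on the ranges.

**Definition 4.2.** For an input value $v$, let $C(v)$ be the set of runs of $C$ in which $v$ occurs. A pattern $C$ is *hierarchical* if there is a *base* input $c=(c_1,\dots,c_n)$ such that, for any two input values $v,v'$ not in $c$, the sets $C(v)$ and $C(v')$ are disjoint or one contains the other. □

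**Theorem 4.3.** *A hypersafety property $\Pi$ is causal iff there is a finite set $\mathcal H$ of hierarchical patterns such that*
$$E\notin\Pi\quad\Longleftrightarrow\quad C\to E\text{ for some }C\in\mathcal H.$$
*In that case, one formula of depth at most $n$, written with variables as causes, defines $\Pi$ for all ranges.*

To prove this, we first bound what a formula can observe, using the standard notion of a back-and-forth type. Write $x[i\leftarrow v]$ for $x$ with its $i$th entry replaced by $v$. For $I\subseteq\{1,\dots,n\}$, define recursively
$$\mathrm{tp}_I(f,x)=\Big(f(x),\ \big(\{\mathrm{tp}_{I\setminus\{i\}}(f,x[i\leftarrow v]):v\in D_i\}\big)_{i\in I}\Big).$$
We omit $I$ when it contains all indices. There are finitely many possible types, independently of the ranges. By induction, equality of $I$-types implies equality of $J$-types for $J\subseteq I$. Also by induction, if $h$ is a tuple of surjections onto the ranges of $f$, then
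$$\mathrm{tp}_I(f\circ h,x)=\mathrm{tp}_I(f,h(x)).\tag{1}$$

**Lemma 4.4.** *If $f$ and $g$ have the same ranges and $\mathrm{tp}(f,x)=\mathrm{tp}(g,x)$, then $(M_f,x)$ and $(M_g,x)$ agree on $\mathrm{LC}^{\mathrm{nc}}_\infty$.*

*Proof.* We prove a stronger claim by induction on formulae. If $x,y$ agree on $I$ and $\mathrm{tp}_I(f,x)=\mathrm{tp}_I(g,y)$, then $(M_f,x)$ and $(M_g,y)$ agree on formulae that mention only $P$ and the $X_i$ with $i\in I$. Atoms and Boolean connectives are immediate.

Consider $\Diamond_{\vec X}\psi$, and a move witnessing it in $(M_f,x)$. If the move sets or freezes $P$, make the same move in $(M_g,y)$. All variables of $\psi$ are then constant, with the same values on both sides.

Otherwise, let $J$ index the input variables in $\vec X$. The move leads to an input $x'$ that differs from $x$ only on $J$. Unfolding the definition of types $|J|$ times gives a $y'$, differing from $y$ only on $J$, with $\mathrm{tp}_{I\setminus J}(f,x')=\mathrm{tp}_{I\setminus J}(g,y')$. By non-circularity, the induction hypothesis applies to $\psi$. The converse direction is symmetric. □

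**Lemma 4.5.** *Let $\Pi$ be causal.*

1. *If $C\to E$ and $E\in\Pi$, then $C\in\Pi$.*
2. *If each type occurring in $f$ occurs in some program satisfying $\Pi$, then $f$ satisfies $\Pi$.*
3. *There is a $k$ such that every violation contains a violation with at most $k$ runs.*

*Proof.* We first prove (2) when all the programs have the same ranges. Let $\varphi$ define $\Pi$ for those ranges. Given $x$, we can permute input values to obtain a program $g$ satisfying $\Pi$ with $\mathrm{tp}(g,x)=\mathrm{tp}(f,x)$. Lemma 4.4 gives $(M_f,x)\models\varphi$. As $x$ was arbitrary, $f$ satisfies $\Pi$.

For (1), let $g$ have pattern $E$, with a value in each range that occurs in no run. Extend the homomorphism $C\to E$ to surjections $h$ from sufficiently large ranges onto those of $g$. The pattern of $g\circ h$ contains $C$. By adding further unused values to $g$ and renaming, we obtain a program $g'$ that satisfies $\Pi$ and has the same ranges as $g\circ h$. Like $g\circ h$, it is a composition of $g$ with surjections. By equation (1), the two programs have the same types. The special case above shows that $g\circ h$ satisfies $\Pi$, so $C\in\Pi$.

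For (2) in general, compose $f$ and its finitely many witnessing programs with surjections from common large ranges. This preserves the types that occur. Each program has homomorphisms to and from its composition, so by part (1) satisfaction of $\Pi$ is unaffected. The special case now applies.

For (3), we use the following theorem of Rossman (2008): a class of finite relational structures that is first-order definable and closed under homomorphisms is definable, among finite structures, by an existential-positive sentence.

Consider structures with an $n$-ary relation for each $o\in O$. If these relations are disjoint, they describe a program whose ranges are copies of the universe. Every pattern arises in this way, up to isomorphism. Let $\mathcal B$ contain the structures whose relations are not disjoint or whose program violates $\Pi$.

By part (1), $\mathcal B$ is closed under homomorphisms. Each type is first-order definable, by induction on its definition. By part (2), satisfaction of $\Pi$ depends only on which of the finitely many types occur. Hence $\mathcal B$ is first-order definable, and so is defined by an existential-positive sentence. Take $k$ to be the number of atoms in that sentence. The sentence remains true when we retain only the tuples that witness it. □

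*Proof of Theorem 4.3.* **Necessity.** Let $\Pi$ be causal. Call a violation $C$ *minimal* if no proper subset of $C$ is a violation, and every violation $E$ with $E\to C$ also satisfies $C\to E$. By Lemma 4.5(3), there are finitely many minimal violations up to isomorphism. Let $\mathcal H$ contain one of each.

Every violation receives a homomorphism from a member of $\mathcal H$. To see this, consider the violations with at most $k$ runs that map to it. Choose one that is minimal in the preorder $\to$, and pass to a smallest violating subset $C$. Any violation $E\to C$ contains a violation $E'$ with at most $k$ runs, so our choice gives $C\to E'\to E$. Together with Lemma 4.5(1), this proves the displayed equivalence.

It remains to show that each $C\in\mathcal H$ is hierarchical. Note first that every homomorphism $C\to C$ is an automorphism, because its image is a violation and so is all of $C$.

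Suppose that $C$ is not hierarchical. Let $D_i$ consist of the pairs $(v,\alpha)$, where $v$ is a value of $X_i$ in $C$ and $\alpha\subseteq C(v)$ has even size. An input $((v_1,\alpha_1),\dots,(v_n,\alpha_n))$ *lies over* a run $r\in C$ if $(v_1,\dots,v_n)$ is the input of $r$. For $B\subseteq C$, define a program $f_B$ as follows. On an input lying over $r$, it returns the output of $r$ provided that
$$|\{i:r\in\alpha_i\}|\text{ is odd}\iff r\in B.$$
In all other cases it diverges. Projection gives $f_B\to C$. The map $v\mapsto(v,\varnothing)$ gives $C\to f_\varnothing$, so $f_\varnothing$ violates $\Pi$.

On the other hand, each $f_{\{r\}}$ satisfies $\Pi$. Otherwise, minimality gives $C\to f_{\{r\}}$. Following this map by the projection gives an automorphism of $C$. Precomposing with its inverse, we obtain a homomorphism of the form $v\mapsto(v,\alpha_v)$. Now count the pairs $(v,r')$ with $r'\in\alpha_v$. Each value contributes an even number. Each run also contributes an even number, except for $r$, which contributes an odd number. This is impossible.

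We show that every type of $f_\varnothing$ occurs in some $f_{\{r\}}$, contradicting Lemma 4.5(2). Fix an input $x$, with projection $c$. Since $c$ is not a base for $C$, there are values $v\ne c_i$ of $X_i$ and $v'\ne c_j$ of $X_j$, and runs
$$r\in C(v)\cap C(v'),\qquad q\in C(v)\setminus C(v'),\qquad q'\in C(v')\setminus C(v).$$
Here $i\neq j$, since the distinct values $v,v'$ both occur in $r$. We claim that
$$\mathrm{tp}_I(f_\varnothing,y)=\mathrm{tp}_I(f_{\{r\}},y)$$
whenever $i,j\in I$, $y_i=x_i$ and $y_j=x_j$.

We use induction on $|I|$. The outputs at $y$ agree, since $y$ does not lie over $r$. The components indexed by $I\setminus\{i,j\}$ agree by the induction hypothesis. For the component indexed by $i$, fix $z\in D_i$. The $(I\setminus\{i\})$-type at $y[i\leftarrow z]$ depends only on the restriction of the program to inputs with $i$th entry $z$.

- If $z$ does not project to $v$, then no such input lies over $r$, so the two restrictions are equal.
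- If $z$ projects to $v$, then no such input lies over $q'$. Let $\pi$ send $(v',\alpha)$ to $(v',\alpha\mathbin\triangle\{r,q'\})$ and fix all other values. This permutes $D_j$, and $f_{\{r\}}=f_\varnothing\circ\pi$ on the inputs in question. Since $v'\ne c_j$, the permutation fixes $y[i\leftarrow z]$. The types therefore agree by equation (1).

The component indexed by $j$ is handled symmetrically, using $q$. This proves the claim. Taking $y=x$ and $I=\{1,\dots,n\}$ gives the contradiction.

**Sufficiency.** Let $C$ be hierarchical with base $c$. We construct a formula that holds in some context of $M_f$ iff $C\to f$. If $C$ is empty, we use a tautology.

Consider pairs $(E,I)$ where $\varnothing\ne E\subseteq C$ and, for each $i\in I$, all runs of $E$ share one non-base value of $X_i$. Say that $(E,I)$ *fits $f$ at $x$* if some homomorphism $E\to f$ sends that shared value to $x_i$ for $i\in I$, and sends $c_i$, if it occurs, to $x_i$ for $i\notin I$.

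Consider the nonempty sets $E(v)$, where $v$ ranges over non-base values of the variables with indices outside $I$. Let $E(v_1),\dots,E(v_m)$ be the distinct maximal ones, where $v_t$ is a value of $X_{j_t}$. They are disjoint, because $C$ is hierarchical. They cover $E$, except possibly for one run whose entries outside $I$ are all base values. Define
$$\theta_{E,I}:=(P=o)\wedge\bigwedge_{t=1}^m\Diamond_{X_{j_t}}\theta_{E(v_t),\,I\cup\{j_t\}},$$
where $o$ is the output of the uncovered run. If there is no such run, omit the first conjunct. The formula mentions no $X_i$ with $i\in I$, is non-circular, and has depth at most $n-|I|$.

We show by induction on $n-|I|$ that $(M_f,x)\models\theta_{E,I}$ iff $(E,I)$ fits $f$ at $x$. Every value of $E$ whose image is not prescribed occurs in only one of the parts $E(v_t)$, so homomorphisms on the parts can be combined. Thus $(E,I)$ fits at $x$ iff the uncovered run, if any, has output $f(x)$, and each $(E(v_t),I\cup\{j_t\})$ fits at some $x[j_t\leftarrow z]$.

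This is exactly what the formula says if moves do not freeze $P$. If a move that freezes $P$ witnesses the $t$th diamond, apply the induction hypothesis to the constant program with value $f(x)$. It shows that every run of $E(v_t)$ has output $f(x)$. Mapping all these runs to the run at $x$ shows that this part fits $f$ at $x$ anyway. This completes the induction.

Finally, $C\to f$ iff $(C,\varnothing)$ fits at some input. Hence $\bigwedge_{C\in\mathcal H}\neg\theta_{C,\varnothing}$ defines $\Pi$. □

**Example 4.6.** Every pattern with at most three runs is hierarchical. Take the input of one run as the base. The sets $C(v)$ for non-base values then lie within a set of size at most two, so they are nested or disjoint. Hence forbidding the homomorphic images of any collection of such patterns gives a causal property. Termination-insensitive noninterference is an instance with two runs. □

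**Remark 4.7.** Let $X$ have range $\{0,1,2\}$, and write $[\cdot]$ for the truth value of a condition. In the context where $X=0$, the programs $P=[X=1]$ and $P=[X=2]$ have the same type. By Lemma 4.4, Theorem 3.1 can therefore fail as soon as one variable is ternary. □

## 5 The case of robust declassification

Consider programs $f(s,a)$ with a secret input $S$, an untrusted input $A$ and a public output $P$, where $\{0,1\}\subseteq O$. Specialising the definition of Myers, Sabelfeld, and Zdancewic (2004) to a single observation, we call $f$ *robust* if
$$f(s,a)=f(s',a)\ \Longrightarrow\ f(s,a')=f(s',a')$$
whenever all four executions terminate.

The four runs of a violation form a square, which is not hierarchical. Whichever base we choose, a non-base secret and a non-base attack remain, and their sets of runs overlap without being nested. Inexpressibility can already be seen in very small terminating programs.

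**Proposition 5.1.** *Let $S$ and $A$ have range $\{0,1,2\}$. Every formula of $\mathrm{LC}^{\mathrm{nc}}_\infty$ that is valid in all terminating robust programs is also valid in the non-robust program $f(s,a)=[s=a]$.*

*Proof.* We have $f(1,0)=f(2,0)$ but $f(1,1)\neq f(2,1)$, so $f$ is not robust. The programs
$$g_b(s,a)=[s=0]\oplus[a=0]\oplus b,\qquad b\in\{0,1\},$$
are robust. In all three programs, fixing either input leaves both outputs attainable. The type of an input is therefore determined by its output, in the same way for all three. Given a context, choose $b$ so that $g_b$ agrees with $f$ there, and apply Lemma 4.4. □

Thus forbidding $A$ from causing $S$ to be a cause of $P$ does not characterise robustness, and neither does any other non-circular statement about these variables.

Section 3 suggests a remedy. Let $s,a\in\{0,1\}^w$, and model them by binary input variables $\vec S=S_1,\dots,S_w$ and $A_1,\dots,A_w$. We keep $P$ as a single variable.

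**Theorem 5.2.** *In this bitwise model:*

1. *among programs that always terminate, robustness is definable at depth 2;*
2. *every class of programs, including the robust ones, is definable at depth $\lceil\log_2w\rceil+2$;*
3. *if $w\ge6\cdot64^d$, then robustness is not definable at depth $d$ among all programs.*

*Proof.* For (1), take an index $i$ and distinct outputs $p,q$, and let
$$\psi_{i,p,q}:=(P=p)\wedge\Diamond_{A_i}(P=q).$$
Write $a^i$ for $a$ with bit $i$ flipped. The formula holds at $(s,a)$ iff $f(s,a)=p$ and $f(s,a^i)=q$. It is false whenever $P$ has been frozen. We claim that robustness is defined by
$$\bigwedge_{i,\ p\ne q}\neg\big(P=p\;\wedge\;\neg\psi_{i,p,q}\;\wedge\;\Diamond_{\vec S}\,\psi_{i,p,q}\big).$$
A conjunct fails in some context iff there are $s,s',a$ with
$$f(s,a)=f(s',a)=p\qquad\text{and}\qquad f(s,a^i)\ne f(s',a^i)=q.$$
This violates robustness. Conversely, given a violation, change $a$ into $a'$ one bit at a time. At some step, the outputs for the two secrets go from a common value $p$ to two different values. One of these, say $q$, differs from $p$. After exchanging the secrets if necessary, we have the displayed situation.

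For (2), apply Lemma 3.2 with $N=2w$, renaming values so that a given context $x$ becomes $\vec0$. This gives a formula $\chi_{f,x}$ that identifies $f$ in context $x$. Conjoin it with the atoms describing $x$, and take the disjunction over all $x$ and all $f$ in the class.

Part (3) is proved in the appendix. □

The formula in (1) says that, when the output is $p$, no set of secret bits is a cause of the failure of $\psi_{i,p,q}$. Its outer causes are secret and its inner causes are untrusted. This reverses the order of nesting in the original proposal.

**Remark 5.3.** The appendix also gives, for $w=6\cdot64^d$, two binary models with $2w+1$ endogenous variables and a context in which they agree on $\mathrm{LC}^{\mathrm{nc}}_d$ but not on $\mathrm{LI}$. The depth in Theorem 3.1 is therefore optimal up to a constant factor. □

## 6 Conclusions

Whether a security property is a nested causal statement depends on how the system is divided into variables. With binary variables, non-circular causation is as expressive as the counterfactuals from which it is defined, at logarithmic depth. With one variable for each input, the expressible hypersafety properties are exactly the hierarchical ones. Robust declassification needs the finer model, and has an explicit depth-two definition there for terminating programs.

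These results concern expressiveness, and the general translation of Theorem 3.1 may produce very large formulae. Theorem 4.3 is specific to termination-insensitive properties of input–output models. We leave open its termination-sensitive counterpart, and the classification of properties whose bitwise definitions have depth independent of the word length.

## Appendix: The limits of shallow nesting

We prove Theorem 5.2(3) by constructing a program whose only violations involve inputs that are far apart. Its termination condition is based on the period-doubling sequence, in which every finite block recurs with gaps proportional to its length.

**The programs.** Let $m=(16\cdot64^d-1)/3$. This is an odd integer with $5\cdot64^d\le m\le w$. Let $\nu(t)$ be the exponent of 2 in the integer $t$, with $\nu(0)=\infty$. Define the *level* $\lambda(t)$ to be $\nu(t)$ for even $t$, and $\nu(t-m)$ for odd $t$. Put
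$$G(t)=(-1/2)^{\lambda(t)},\qquad H(t)=\tfrac34G(t),$$
with both equal to 0 at infinite level. Then $G(i)=H(j)$ iff $i,j\in\{0,m\}$. Define an array on $\mathbb Z^2$ by
$$F(i,j)=\begin{cases}ij\bmod2&\text{if }(-1)^{i+j}(H(j)-G(i))\ge0,\\ \bot&\text{otherwise.}\end{cases}$$
For each *corner* $z\in\{0,m\}^2$, let $F_z$ be $F$ with the entry at $z$ replaced by $\bot$. For an input $x=(s,a)$, let $\|x\|$ be the pair of Hamming weights of $s$ and $a$. We identify an array $E$ with the program $x\mapsto E(\|x\|)$.

The program $F$ is not robust, as its four corners show. Each $F_z$ is robust. Indeed, the outputs in a violation force it to use one even and one odd weight for each input. Call them $i,i'$ and $j,j'$, with $i,j$ even. Termination of all four runs gives
$$G(i)\le H(j)\le G(i')\le H(j')\le G(i).$$
These numbers are therefore equal, so the four entries are the four corners. But $F_z$ diverges at one of them.

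The *$\rho$-window* of $E$ at $(i,j)$ is the map $(p,q)\mapsto E(i+p,j+q)$ for $|p|,|q|\le\rho$.

**Lemma A.1.** *Let $E$ be one of these five arrays, and let $\rho=64^e$ with $0\le e<d$. For every $(i,j)$, any $32\rho$ consecutive integers include an $i'$ such that the $\rho$-windows of $E$ at $(i,j)$ and $(i',j)$ are equal. The same holds in the second coordinate.*

*Proof.* Let $2^k=8\rho$. Call an integer *deep* if its level is at least $k$, that is, if it is congruent to $0$ or $m$ modulo $2^k$. Since $3m\equiv-1\pmod{2^k}$, distinct deep integers are at distance at least $(2^k-1)/3>2\rho$. A window thus has at most one deep row and one deep column.

Shift the window in the first coordinate by a multiple of $2^k$. This preserves parities, deepness, and the value of $G$ on rows that are not deep. If row $t$ is deep and column $u$ is not, then $|G(t)|<|H(u)|$, so the comparison is decided by the sign of $H(u)$. Corners are deep in both coordinates. Hence the only entry that can change is one at a deep row $t$ and a deep column $u$. If there is no such entry, every shift by a multiple of $2^k$ works.

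Otherwise, let $t$ range over its residue class modulo $2^k$. The two extreme values of $G(t)$ occur at levels $k$ and $k+1$, and have opposite signs. The entry $F(t,u)$ is determined by a threshold condition on $G(t)$, so each of its values occurs at one of these two levels. If the original entry is a deleted corner, then $H(u)=0$, and its value $\bot$ also occurs at one of these levels. Entries at these levels are not corners, so $E=F$ there. The shifts that preserve the window therefore include a whole residue class modulo $2^{k+2}=32\rho$.

For the second coordinate, exchange the roles of $G$ and $H$, using $|H(u)|<|G(t)|$ when $u$ is deep and $t$ is not. □

**Lemma A.2.** *Let $E,E'$ be among the five arrays, and let $0\le e\le d$. Suppose that inputs $x,y$ agree on a set $I$ of bits, and that the $64^e$-window of $E$ at $\|x\|$ equals that of $E'$ at $\|y\|$. Then $(M_E,x)$ and $(M_{E'},y)$ agree on formulae of $\mathrm{LC}^{\mathrm{nc}}_e$ with variables in $I\cup\{P\}$.*

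*Proof.* We use induction on formulae. As in Lemma 4.4, the only substantial case is $\Diamond_{\vec X}\psi$, witnessed by a move from $x$ to $x'$ that does not intervene on $P$. Write $\|x'\|=\|x\|+(p,q)$, and let $\rho=64^{e-1}$.

If $|p|>32\rho$, use Lemma A.1 to replace $p$ by a $p'$ between $0$ and $p$, with $|p'|\le32\rho$, without changing the $\rho$-window. Otherwise, let $p'=p$. Then do the same for $q$.

The inputs $x$ and $y$ agree on the bits flipped by the move. Flipping those bits of either word one at a time passes through every intermediate weight. Hence some $\vec X$-move takes $y$ to a $y'$ with $\|y'\|=\|y\|+(p',q')$.

Since $33\rho\le64^e$, the $\rho$-window of $E'$ at $\|y'\|$ equals that of $E$ at $\|x\|+(p',q')$, and hence that of $E$ at $\|x'\|$. The inputs $x',y'$ agree on $I\setminus\vec X$, so the induction hypothesis applies to $\psi$. □

*Proof of Theorem 5.2(3).* Suppose that $\varphi\in\mathrm{LC}^{\mathrm{nc}}_d$ is valid in all robust programs. For any input $x$, there is a corner $z$ whose first coordinate is at distance at least $m/2>64^d$ from that of $\|x\|$. The arrays $F$ and $F_z$ then have the same $64^d$-window at $\|x\|$. Since $F_z$ is robust, Lemma A.2 gives $(M_F,x)\models\varphi$. Thus $\varphi$ is valid in the non-robust program $F$. □

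For Remark 5.3, replace each entry by a bit recording whether it is $\bot$. Lemma A.1 is preserved, and hence so is Lemma A.2. The binary models obtained from $F$ and $F_{(m,m)}$ agree on $\mathrm{LC}^{\mathrm{nc}}_d$ in the all-zero context. An intervention that gives both words weight $m$ separates them.

## References

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Cecchetti, E.; Myers, A. C.; and Arden, O. 2017. Nonmalleable information flow control. In *Proc. CCS*.

Clarkson, M. R., and Schneider, F. B. 2010. Hyperproperties. *Journal of Computer Security* 18(6).

Dalvi, N., and Suciu, D. 2007. The dichotomy of conjunctive queries on probabilistic structures. In *Proc. PODS*.

Fine, N. J., and Wilf, H. S. 1965. Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16.

Halpern, J. Y. 2015. A modification of the Halpern-Pearl definition of causality. In *Proc. IJCAI*.

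Halpern, J. Y., and Pass, R. 2025. Causality without causal models. arXiv:2511.21260.

Kanniwadi, S., and Myers, A. C. 2026. Demystifying information flow downgrading using the real–ideal paradigm. arXiv:2611.05695.

Myers, A. C.; Sabelfeld, A.; and Zdancewic, S. 2004. Enforcing robust declassification. In *Proc. CSFW*.

Rossman, B. 2008. Homomorphism preservation theorems. *Journal of the ACM* 55(3).

Rossman, B. 2025. Equi-rank homomorphism preservation theorem on finite structures. In *Proc. CSL*, LIPIcs 326.

Soloviev, M.; Balliu, M.; and Guanciale, R. 2023. Security properties through the lens of modal logic. arXiv:2309.09542.

Soloviev, M., and Halpern, J. Y. 2021. Security properties as nested causal statements. arXiv:2104.00872.

Zdancewic, S., and Myers, A. C. 2001. Robust declassification. In *Proc. CSFW*.
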